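\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}[Proposition]{Lemma}
\newtheorem{Theorem}[Proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\rP}{{\rm P}}
\newcommand{\rQ}{{\rm Q}}
\newcommand{\Pdc}{\cP^{\,\rm d.c.}}
\newcommand{\Pl}{\cP^{\,\ell}}
\newcommand{\Id}{{\rm Id}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\pr}{pr}

\begin{document}

\begin{center}
{\Large McCann's Theorem in Hilbert Spaces:\\[1mm] A Short Proof of Existence and Uniqueness}\\[4mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $\rP$ and $\rQ$ be probability measures on a separable Hilbert space, with $\rP$ vanishing on Lipschitz hypersurfaces. Gonz\'alez-Sanz, Hallin, and Sen proved that the gradient of some convex function pushes $\rP$ forward to $\rQ$, and that this gradient is $\rP$-a.s.\ unique when $\rQ$ has bounded support. We give a short, self-contained proof of their theorem. The local geometric analysis on which uniqueness has rested since McCann's work is replaced by the Fenchel--Young inequality and the integral of one bounded function. The proof also gives more: uniqueness holds for every $\rQ$, and it is enough that $\rP$ vanish on delta-convex hypersurfaces. That last condition cannot be weakened.
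\end{abstract}

\section{Introduction}

\subsection{McCann and Aleksandrov}

Under suitable assumptions, which include finite second moments, the optimal map for the quadratic cost between two probability measures $\rP$ and $\rQ$ on $\R^d$ is the gradient of a convex function \citep{Brenier}. \citet{McCann} showed that moments are irrelevant to the existence and uniqueness of this gradient. As soon as $\rP$ vanishes on sets of Hausdorff dimension $d-1$, there is a convex $\psi$ such that $\nabla\psi$ pushes $\rP$ forward to $\rQ$ (written $\nabla\psi\#\rP=\rQ$), and $\nabla\psi$ is $\rP$-a.s.\ unique.

Uniqueness is the delicate half, since all couplings may have infinite cost. McCann's argument, which goes back to Aleksandrov, is local. Given two potentials $f$ and $g$, one picks a point at which their gradients differ and normalizes $f=g$ there. A nonsmooth implicit function theorem shows that $\{f=g\}$ is negligible near that point. Aleksandrov's lemma then produces a set to which $\nabla f\#\rP$ and $\nabla g\#\rP$ give different masses. These ideas were adapted to manifolds by \citet{Figalli} and, recently, to infinite measures by \citet{Reber}.

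\subsection{Monotone transport in Hilbert spaces}

In a separable Hilbert space $\cH$, optimal maps were obtained by \citet{CM} and \citet[Theorem~6.2.10]{AGS}. See \citet[Theorem~2.5]{PS} for a version, still with finite second moments, in which $\rP$ only has to vanish on delta-convex hypersurfaces. The moment-free result is the main theorem of \citet[Theorem~2.3]{GHS}: if $\rP$ vanishes on Lipschitz hypersurfaces, then $\nabla\psi$ exists for every $\rQ$, and it is $\rP$-a.s.\ unique provided that $\supp(\rQ)$ is bounded.

Their proof carries McCann's local analysis over to $\cH$. It uses the strong-to-weak continuity of subdifferentials, a mean value theorem for differences of convex functions, a Hilbertian Aleksandrov lemma, and a Lipschitz implicit function theorem. These tools need continuous potentials, whereas a lower semi-continuous (l.s.c.)\ convex function on $\cH$ may be nowhere continuous. This is the reason for assuming a bounded support. Existence for a general $\rQ$ is then deduced from the bounded case by approximation.

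\subsection{Comparing two potentials}

One may therefore ask: \emph{can two convex potentials be compared without any local analysis?} They can. Suppose that $\nabla f$ and $\nabla g$ both push $\rP$ forward to $\rQ$, and put
\[
u\coloneqq f-g,\qquad v\coloneqq g^*-f^*,
\]
where the star denotes convex conjugation. For $X\sim\rP$, the Fenchel--Young inequality gives
\begin{equation}\label{eq:idea}
v(\nabla g(X))\;\le\; u(X)\;\le\; v(\nabla f(X)).
\end{equation}
The two outer terms have the same distribution, so both inequalities are a.s.\ equalities. Equality in the first one says that $\nabla g(X)$ is a subgradient of $f$ at $X$. Hence $\nabla g(X)=\nabla f(X)$.

This is the whole uniqueness argument; Lemma~\ref{lem:compare} states it for couplings. It uses none of the four tools listed above and no bound on $\supp(\rQ)$. Existence, too, is obtained for all $\rQ$ at once.

The closest earlier argument known to us is the truncation of non-integrable dual potentials in \citet{ST} and \citet[Lemma~1.1 and Corollary~1.2]{BS}. It shows that potentials for one optimal plan are potentials for all optimal plans, but it assumes that the plans have finite cost. We work instead with the \emph{difference} of two pairs of potentials, from which the cost cancels. One can also read \eqref{eq:idea} as the set inclusion in Aleksandrov's lemma, taken at all levels of $f-g$ simultaneously. We are not aware of an earlier proof of McCann's uniqueness theorem along these lines, nor of an earlier moment-free uniqueness result in $\cH$ for unbounded $\supp(\rQ)$.

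We claim no new idea in the existence part. Lemma~\ref{lem:rock} and its proof are due to \citet{Rock}. Lemma~\ref{lem:coupling} is McCann's compactness argument, run with empirical measures as in \citet[proof of Theorem~5.10]{Villani}. Lemma~\ref{lem:single} is, for continuous functions, a theorem of \citet{Zaj}; see also \citet[Theorem~4.20]{BL}. Our proof of it combines the classical comparison of two rational slopes with the restriction of slopes to a ball, as in \citet[proof of Theorem~6.2.10]{AGS}, so that continuity is not needed. All these lemmas are proved in full below.

Section~\ref{sec:main} contains the complete proof. Section~\ref{sec:cons} draws two short consequences. The locally uniform stability theorem and the central limit theorem in the second part of \citet{GHS} are not considered here.

\section{Existence and uniqueness of monotone maps}\label{sec:main}

\subsection{Preliminaries: definitions and notation}

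Let $\cH$ be a real separable Hilbert space and $\cP(\cH)$ the set of its Borel probability measures. Write $\Pi(\rP,\rQ)$ for the set of \emph{couplings} of $\rP$ and $\rQ$, that is, of Borel probability measures on $\cH\times\cH$ with these marginals. Only the norm topology of $\cH$ is used.

We take for granted four textbook facts about probability measures on a Polish space (see, e.g., \citealp{Dudley}).
\begin{itemize}\setlength{\itemsep}{0pt}
\item[--] The empirical measures of an i.i.d.\ sequence a.s.\ converge weakly to the common distribution (Varadarajan).
\item[--] A weakly convergent sequence is tight, and a tight sequence has a weakly convergent subsequence (Prokhorov).
\item[--] If $\gamma_n\xrightarrow{w}\gamma$ and $U$ is open, then $\liminf_n\gamma_n(U)\ge\gamma(U)$ (Portmanteau).
\item[--] Every Borel set contains a countable union of compact sets that has the same measure (Ulam).
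\end{itemize}

\subsubsection{Convex analysis}

A function $f:\cH\to(-\infty,+\infty]$ is \emph{proper} if it is finite somewhere. The \emph{subdifferential} and the \emph{conjugate} of a proper convex $f$ are
\begin{align*}
\partial f&\coloneqq\{(x,y):\ f(x')\ge f(x)+\langle y,x'-x\rangle\ \text{ for all }x'\in\cH\},\\
f^*(y)&\coloneqq\sup_{x\in\cH}\{\langle x,y\rangle-f(x)\}\in(-\infty,+\infty].
\end{align*}
These definitions immediately give the Fenchel--Young inequality
\begin{equation}\label{eq:FY}
D_f(x,y)\coloneqq f(x)+f^*(y)-\langle x,y\rangle\ge0,\quad\text{with equality if and only if }(x,y)\in\partial f.
\end{equation}
In particular, $f(x)$ and $f^*(y)$ are finite for $(x,y)\in\partial f$. The conjugate is always l.s.c., so $\partial f$ is closed when $f$ is l.s.c.

The set $\partial f(x)\coloneqq\{y:(x,y)\in\partial f\}$ is convex. As in \citet{GHS}, the \emph{gradient} $\nabla f(x)$ is defined when this set has exactly one element, and is that element.\footnote{Where $f$ is finite and continuous, this is the usual G\^ateaux gradient.} The notation $\nabla f\#\rP=\rQ$ means that $\nabla f$ is defined and Borel measurable on a Borel set of $\rP$-measure one, and has distribution $\rQ$ under $\rP$.

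A set $\Gamma\subseteq\cH\times\cH$ is \emph{cyclically monotone} if
\begin{equation}\label{eq:CM}
\sum_{k=0}^m\langle y_k,x_{k+1}-x_k\rangle\le0
\end{equation}
whenever $m\ge0$, $(x_0,y_0),\dots,(x_m,y_m)\in\Gamma$, and $x_{m+1}=x_0$. Summing the inequalities that define $\partial f$ shows that every subdifferential is cyclically monotone. The converse is Rockafellar's theorem.

\begin{Lemma}\label{lem:rock}
Every non-empty cyclically monotone set $\Gamma$ is contained in $\partial\psi$ for some proper l.s.c.\ convex $\psi$. If $\|y\|\le M$ for all $(x,y)\in\Gamma$, then $\psi$ can be chosen $M$-Lipschitz on $\cH$.
\end{Lemma}

\begin{proof}
Fix $(x_0,y_0)\in\Gamma$. Let $\psi(x)$ be the supremum of the sum in \eqref{eq:CM}, now with $x_{m+1}=x$, over all $m\ge0$ and all chains $(x_1,y_1),\dots,(x_m,y_m)\in\Gamma$. Then $\psi$ is a supremum of continuous affine functions with slopes $y_m$, and $\psi(x_0)=0$ by cyclical monotonicity. So $\psi$ is proper, l.s.c., and convex, and it is $M$-Lipschitz if the slopes are bounded by $M$. For $(x,y)\in\Gamma$, appending $(x,y)$ to each chain gives $\psi(x')\ge\psi(x)+\langle y,x'-x\rangle$ for all $x'$.
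\end{proof}

\subsubsection{Small sets}

\begin{Definition}
Consider a set $\{z+\tau(z)e:\ z\in e^\perp\}$, where $e\in\cH$ is a unit vector and $\tau:e^\perp\to\R$. It is a \emph{Lipschitz hypersurface} if $\tau$ is Lipschitz, and a \emph{delta-convex hypersurface} if $\tau$ is the difference of two Lipschitz convex functions. The classes of measures in $\cP(\cH)$ that vanish on all hypersurfaces of the first and of the second kind are $\Pl(\cH)$ and $\Pdc(\cH)$, respectively.
\end{Definition}

These hypersurfaces are closed sets. Every delta-convex hypersurface is a Lipschitz one, so $\Pl(\cH)\subseteq\Pdc(\cH)$.

\subsection{The main theorem}

\subsubsection{Existence and uniqueness}

\begin{Theorem}\label{thm:main}
Let $\rP\in\Pdc(\cH)$ and $\rQ\in\cP(\cH)$.
\begin{enumerate}
\item[(i)] There is a proper l.s.c.\ convex function $\psi$ such that $\nabla\psi\#\rP=\rQ$. If $\supp(\rQ)$ is bounded, $\psi$ can be chosen Lipschitz on $\cH$.
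\item[(ii)] The only element of $\Pi(\rP,\rQ)$ concentrated on a cyclically monotone set is $(\Id\times\nabla\psi)\#\rP$. Every proper convex $\varphi$ with $\nabla\varphi\#\rP=\rQ$ satisfies $\nabla\varphi=\nabla\psi$ $\rP$-a.s.
\end{enumerate}
\end{Theorem}

This contains Theorem~2.3 of \citet{GHS}, which assumes $\rP\in\Pl(\cH)$ and, for uniqueness, that $\supp(\rQ)$ is bounded.

\subsubsection{Three lemmas}

The first lemma provides a coupling, the second turns it into a map, and the third gives uniqueness. None of them makes any assumption on the measures.

\begin{Lemma}\label{lem:coupling}
For all $\rP,\rQ\in\cP(\cH)$, some $\gamma\in\Pi(\rP,\rQ)$ has cyclically monotone support.
\end{Lemma}

\begin{proof}
By Varadarajan's theorem, there are measures $\rP_n=\frac1n\sum_{i=1}^n\delta_{a_i}$ and $\rQ_n=\frac1n\sum_{i=1}^n\delta_{b_i}$ converging weakly to $\rP$ and $\rQ$. For each $n$, choose a permutation $\sigma$ maximizing $\sum_{i=1}^n\langle a_{\sigma(i)},b_i\rangle$, and let
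\[
\gamma_n\coloneqq\frac1n\sum_{i=1}^n\delta_{(a_{\sigma(i)},\,b_i)}\in\Pi(\rP_n,\rQ_n).
\]
Maximality gives \eqref{eq:CM} for distinct points of $\supp(\gamma_n)$, and a cycle with a repeated point splits into two shorter cycles. So $\supp(\gamma_n)$ is cyclically monotone.

The sequence $(\gamma_n)$ is tight because its marginals are. Along a subsequence, it therefore converges weakly to some $\gamma$, whose marginals are $\rP$ and $\rQ$. By the Portmanteau theorem, any open ball centered in $\supp(\gamma)$ meets $\supp(\gamma_n)$ for all large $n$ in this subsequence. Thus each point of $\supp(\gamma)$ is the limit, along the subsequence, of points of $\supp(\gamma_n)$, and \eqref{eq:CM} passes to the limit.
\end{proof}

\begin{Lemma}\label{lem:single}
Let $f$ be a proper convex function on $\cH$. The points $x$ at which $\partial f(x)$ has more than one element are covered by countably many delta-convex hypersurfaces.
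\end{Lemma}

\begin{proof}
Fix an orthonormal basis of $\cH$, and let $x$ be such a point. Two elements of $\partial f(x)$ have different coordinates along some basis vector $e$. Being convex, $\partial f(x)$ then contains two vectors whose coordinates along $e$ are rational numbers $a<b$. Let $R$ be an integer bounding their norms. For $c\in\{a,b\}$, define
\[
\tau_c(z)\coloneqq\sup\big\{\langle z,y\rangle-f^*(y):\ \langle y,e\rangle=c,\ \|y\|\le R,\ f^*(y)<\infty\big\},\qquad z\in e^\perp .
\]
Write $x=z+te$ with $z\in e^\perp$. For each $y$ in this supremum, $\langle z,y\rangle-f^*(y)=f(x)-ct-D_f(x,y)$, and one of these $y$ belongs to $\partial f(x)$. Hence, by \eqref{eq:FY},
\[
\tau_a(z)=f(x)-at,\qquad\tau_b(z)=f(x)-bt,\qquad\text{so that}\qquad t=\frac{\tau_a(z)-\tau_b(z)}{b-a}.
\]
Each $\tau_c$ is a supremum of $R$-Lipschitz affine functions and is finite at one point, so it is finite, convex, and $R$-Lipschitz on $e^\perp$. Thus $x$ lies on a delta-convex hypersurface that depends only on $(e,a,b,R)$. There are countably many such quadruples.
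\end{proof}

\begin{Lemma}\label{lem:compare}
Let $\rP,\rQ\in\cP(\cH)$ and $\gamma,\gamma'\in\Pi(\rP,\rQ)$. If $\gamma(\partial f)=\gamma'(\partial g)=1$ for two proper l.s.c.\ convex functions $f$ and $g$, then $\gamma'(\partial f)=1$.
\end{Lemma}

\begin{proof}
By \eqref{eq:FY}, the Borel functions $f$ and $g$ are finite $\rP$-a.s., and $f^*$ and $g^*$ are finite $\rQ$-a.s. Put $u\coloneqq f-g$ and $v\coloneqq g^*-f^*$. Almost surely under either coupling, $u(x)$ and $v(y)$ are well-defined real numbers, and
\[
u(x)-v(y)=D_f(x,y)-D_g(x,y).
\]
This difference equals $-D_g\le0$ $\gamma$-a.s., and equals $D_f\ge0$ $\gamma'$-a.s. The bounded function
\[
h(x,y)\coloneqq\arctan u(x)-\arctan v(y)
\]
has the same sign as $u(x)-v(y)$. Therefore
\[
0\le\int h\,d\gamma'=\int\arctan u\,d\rP-\int\arctan v\,d\rQ=\int h\,d\gamma\le0 .
\]
It follows that $h=0$ $\gamma'$-a.s., that is, $D_f=0$ $\gamma'$-a.s. By \eqref{eq:FY}, this is the claim.
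\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\noindent$(i)$ [Existence.] Lemmas~\ref{lem:coupling} and~\ref{lem:rock} give $\gamma\in\Pi(\rP,\rQ)$ and a proper l.s.c.\ convex $\psi$ with $\supp(\gamma)\subseteq\partial\psi$. Since $\supp(\gamma)\subseteq\cH\times\supp(\rQ)$, we can take $\psi$ Lipschitz when $\supp(\rQ)$ is bounded. By Lemma~\ref{lem:single}, $\partial\psi(x)$ has at most one element for all $x$ outside a Borel set $N$ with $\rP(N)=0$. So the Borel set $G\coloneqq\partial\psi\setminus(N\times\cH)$ is contained in the graph of $\nabla\psi$, and $\gamma(G)=1$.

To check measurability, take compact sets $K_j\subseteq G$ with $\gamma(\bigcup_jK_j)=1$, and let $\pr(x,y)\coloneqq x$. The Borel set $C\coloneqq\bigcup_j\pr(K_j)$ has $\rP(C)=1$, and $\nabla\psi$ is defined on $C$. It is Borel there because, for closed $F\subseteq\cH$,
\[
\{x\in C:\nabla\psi(x)\in F\}=\bigcup_j\pr\big(K_j\cap(\cH\times F)\big)
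\]
is a countable union of compact sets. As $y=\nabla\psi(x)$ for $\gamma$-almost all $(x,y)$, we get $\nabla\psi\#\rP=\rQ$.

\medskip
\noindent$(ii)$ [Uniqueness.] Let $\gamma'\in\Pi(\rP,\rQ)$ be concentrated on a cyclically monotone set. By Lemma~\ref{lem:rock}, $\gamma'(\partial g)=1$ for some proper l.s.c.\ convex $g$. By Lemma~\ref{lem:compare}, $\gamma'(\partial\psi)=1$, hence $\gamma'(G)=1$. So $y=\nabla\psi(x)$ for $\gamma'$-almost all $(x,y)$, that is, $\gamma'=(\Id\times\nabla\psi)\#\rP$. If $\nabla\varphi\#\rP=\rQ$, this applies to $\gamma'=(\Id\times\nabla\varphi)\#\rP$, which is concentrated on $\partial\varphi$, and gives $\nabla\varphi=\nabla\psi$ $\rP$-a.s. \qed

\section{Two consequences: stability and sharpness}\label{sec:cons}

\subsection{Stability of cyclically monotone couplings}

For uniformly boundedly supported $\rQ_n$ and $\rP\in\Pl(\cH)$, the following is Lemma~3.4 of \citet{GHS}. With Theorem~\ref{thm:main}$(ii)$ in hand, their subsequence argument needs no boundedness.

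\begin{Proposition}
Let $\rP$, $\rQ$, and $\psi$ be as in Theorem~\ref{thm:main}. Suppose that $\rP_n\xrightarrow{w}\rP$ and $\rQ_n\xrightarrow{w}\rQ$, and that each $\gamma_n\in\Pi(\rP_n,\rQ_n)$ has cyclically monotone support. Then $\gamma_n\xrightarrow{w}(\Id\times\nabla\psi)\#\rP$.
\end{Proposition}

\begin{proof}
By the second paragraph of the proof of Lemma~\ref{lem:coupling}, every subsequence has a further subsequence converging to an element of $\Pi(\rP,\rQ)$ with cyclically monotone support. Theorem~\ref{thm:main}$(ii)$ identifies this limit.
\end{proof}

\subsection{Sharpness of the assumption on the source measure}

In finite dimension and with finite second moments, \citet{Gigli} showed that delta-convex hypersurfaces are exactly the sets on which $\rP$ must vanish for optimal plans to be unique and induced by maps, whatever the target. Combined with Lemma~\ref{lem:compare}, his idea of splitting mass along such a hypersurface works in the present setting too.

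\begin{Proposition}
If $\rP\in\cP(\cH)\setminus\Pdc(\cH)$, there is a boundedly supported $\rQ\in\cP(\cH)$ such that no proper l.s.c.\ convex $\psi$ satisfies $\nabla\psi\#\rP=\rQ$.
\end{Proposition}

\begin{proof}
Take a unit vector $e$ and Lipschitz convex $\tau_0,\tau_1:e^\perp\to\R$ such that the hypersurface $A\coloneqq\{z+(\tau_0(z)-\tau_1(z))e:z\in e^\perp\}$ has $\rP(A)>0$. For $i\in\{0,1\}$, let $s_i(z)\in e^\perp$ be the element of least norm of $\partial\tau_i(z)$. The maps $s_i$ are bounded and Borel.\footnote{The subdifferential of a Lipschitz convex function is a maximal monotone operator with non-empty, uniformly bounded values. Its least-norm selection is the pointwise limit of its Yosida approximations, which are continuous \citep[Proposition~2.6]{Brezis}.} For $x=z+te$ with $z\in e^\perp$, put
\[
f_i(x)\coloneqq\tau_i(z)+it,\qquad T_i(x)\coloneqq s_i(z)+ie,\qquad f\coloneqq\max(f_0,f_1).
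\]
Then $A=\{f_0=f_1\}$, and $T_i(x)\in\partial f_i(x)\subseteq\partial f(x)$ whenever $f_i(x)=f(x)$.

Let $X\sim\rP$. Let $I$ be the index with $f_I(X)=f(X)$, chosen by an independent fair coin when $X\in A$. Then $Y\coloneqq T_I(X)$ is bounded and belongs to $\partial f(X)$. Let $\rQ$ be its distribution. If $\nabla\psi\#\rP=\rQ$, Lemma~\ref{lem:compare} gives $Y\in\partial\psi(X)$ a.s., hence $Y=\nabla\psi(X)$ a.s. So $I=\langle Y,e\rangle$ is a.s.\ a function of $X$, which is impossible because $\rP(A)>0$.
\end{proof}

\end{document}
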